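# ON THE NUMBER OF ACTIVE CONSTRAINTS IN A MINIMUM NORM PROBLEM WITH A TOTALLY POSITIVE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The function of least norm satisfying $f\ge 1$ on $[0,L]$ is studied in the Hilbert space with reproducing kernel $K(s-t)$. Here $K$ is an even Pólya frequency function with Fourier transform $e^{-W}$, having either a Gaussian factor or infinitely many exponential factors whose rates satisfy a doubling condition. It is shown that finitely many constraints determine the solution for every $L$ if and only if $\int_0^\infty W'(\xi)^2d\xi=\infty$. When $W$ grows like $|\xi|^a$ the threshold is $a=\frac12$, well below analyticity. If the integral diverges, an asymptotic law is given for the number and positions of these constraints. If it converges, the solution on a long interval is identically 1 between two boundary layers which do not depend on $L$.

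**1. Introduction.** Wahba, in [12], studies the element $f^*$ of least norm among those satisfying a continuous family of linear inequalities. She reduces the problem to the form

$$\text{minimize }\|f\|\quad\text{subject to}\quad f(t)\ge 1,\quad t\in T, \tag{1.1}$$

in a space with reproducing kernel $Q$. She bounds the error made by keeping only the constraints on a grid, and gives a condition on $Q$ under which one constraint already yields $f^*$. These results suggest a basic question. For which kernels does some finite set of constraints give $f^*$ exactly, and how large must the set be?

Problem (1.1) also governs the probability that a Gaussian process with covariance $Q$ stays above a high level; see Adler, Moldavskaya and Samorodnitsky [2]. Chakrabarty and Samorodnitsky [3] showed that finitely many constraints suffice for a class of analytic stationary kernels. Their number is the exponent of the polynomial factor in the asymptotic formula of [3]. For functionals of finite order, on the other hand, whole intervals of constraints can be active. Robbins [8] found a third order problem in which isolated contacts accumulate at the end of such an interval. We know of no result locating the transition between these two kinds of behavior.

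A related counting problem concerns the optimal input of the amplitude constrained Gaussian channel. Dytso, Yagli, Poor and Shamai [4] bounded the number of its atoms by total positivity and complex analysis. Abbott and Machta [1] gave a formal derivation of a $4/3$ power law, and a counting law for that channel is the subject of the recent preprint [11]. The Gaussian case of Theorem 2 below is the counterpart of that law for (1.1).

The main results of this paper are a necessary and sufficient condition for finiteness, and a counting law, for a class of kernels which need not be analytic or even quasi-analytic. Let $T=[0,L]$ and $Q(s,t)=K(s-t)$, where

$$\hat K(\xi)=\int K(x)e^{-i\xi x}dx=e^{-W(\xi)},\qquad W(\xi)=\gamma\xi^2+\sum_j\log(1+\xi^2/\lambda_j^2), \tag{1.2}$$

$\gamma\ge0$, $0<\lambda_1\le\lambda_2\le\cdots$ and $\sum\lambda_j^{-2}<\infty$. This is Schoenberg's form for an even Pólya frequency function. The norm is given by $\|f\|^2=\frac1{2\pi}\int|\hat f|^2e^W$. When $\gamma=0$ this is $\int(\mathcal Lf)^2$, with $\mathcal L=\prod_j(1+\lambda_j^{-1}d/dx)$. We assume throughout that

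$$\gamma>0,\qquad\text{or}\qquad\{\lambda_j\}\text{ is infinite and }\sup_j\lambda_{2j}/\lambda_j<\infty. \tag{1.3}$$

By the Kuhn–Tucker conditions, a feasible $f$ is the solution if and only if $f=K*\mu$ for a finite positive measure $\mu$ carried by $\{t\in T:f(t)=1\}$. The measure is unique. Call the points of its support the *active constraints*, and let $N=N(L)\le\infty$ be their number. A finite subset of $T$ gives $f^*$ exactly if and only if it contains all of them.

**Theorem 1.** *Assume (1.2) and (1.3).*

i) *If $\int_0^\infty W'(\xi)^2d\xi=\infty$, then $N(L)<\infty$ for every $L$.*

ii) *If the integral is finite, there is an $L_0\in(0,\infty)$ such that $N(L)<\infty$ exactly when $L<L_0$. For $L\ge L_0$ we have $f^*=1$ on $[L_0/2,L-L_0/2]$, and $\mu$ is Lebesgue measure in the interior of this interval. Moreover $\|f^*\|^2-L$ and the restriction of $f^*$ to $(-\infty,L_0/2]$ are the same for all $L\ge L_0$.*

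For $\gamma=0$ the integral equals $2\pi\sum_{j,k}(\lambda_j+\lambda_k)^{-1}$, so the condition in i) is $\sum j/\lambda_j=\infty$. It holds for $\lambda_j=j^p$ with $1<p\le2$, although the space then contains nonzero functions of compact support.

To state the counting law, define a function $X$ on $[0,\infty)$ by

$$X(n(\Omega))=\frac1{2\pi}\int_0^\Omega W'(\xi)^2d\xi,\qquad n(\Omega)=\frac1{4\pi^2}\int_0^\Omega\xi\,W'(\xi)^2d\xi. \tag{1.4}$$

**Theorem 2.** *Assume (1.2), (1.3) and $\int_0^\infty W'^2=\infty$. Let $x_1<\dots<x_N$ be the active constraints, which are symmetric about $L/2$. Then, as $L\to\infty$,*

$$L\sim2X(N/2),\qquad\max_{j\le\lceil N/2\rceil}|x_j-X(j)|=o(L). \tag{1.5}$$

For example, $N\sim(3\pi L)^{4/3}/(8\pi^2)$ for the kernel $e^{-x^2/2}$, and $N\sim L^2/\pi^2$ for the kernel $\operatorname{sech}x$. In the borderline case $\gamma=0$, $\lambda_j=j^2$, we obtain $\log N\sim2L/\pi$.

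In Section 2 we regard $\mu$ as a quadrature formula and obtain a comparison principle for its nodes. In Section 3 we construct the formulas with which it is to be compared. The theorems are proved in Section 4. Some calculations are left to the Appendix.

**2. Transformation of the problem to one of quadrature.** Put $\lambda_*=\min(1,\lambda_1)$, with $\lambda_*=1$ if there are no $\lambda_j$. The function $K$ is a smooth, even, log-concave probability density. It and its derivatives are $O(e^{-\lambda_*|x|/2})$, and all measures below integrate this bound. Zeros are counted with multiplicity.

Schoenberg and Whitney [10] proved that, if $\gamma>0$ or $\{\lambda_j\}$ is infinite, then

$$\det[K(z_i-y_j)]>0\qquad(z_1<\dots<z_n,\ \ y_1<\dots<y_n). \tag{2.1}$$

This remains true when some $z_i$ coincide and the repeated rows are replaced by successive derivatives. To see this, write $K$ as a convolution of two such kernels and use the composition formula for determinants. The first determinant in the integrand is nonnegative, and is not identically zero because its rows are linearly independent functions. The second is positive. In particular, the case $n=2$ gives $K'<0$ on $(0,\infty)$.

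Suppose a signed measure $\sigma\ne0$ has $S<\infty$ sign changes. Integrating the columns of (2.1) over its $S+1$ intervals of constant sign, and using Cramer's rule, we obtain the usual *rule of signs*: $K*\sigma$ has at most $S$ zeros, and if it has exactly $S$, its last sign is that of $\sigma$.

Let $\omega$ be a positive continuous weight and let $Z=(z_1\le\dots\le z_{2n})$. A positive measure $\sigma$ is *exact on $Z$* if its *error* $K*(\sigma-\omega)$ vanishes on $Z$. Equivalently, $\sigma$ and $\omega$ agree on the Tchebycheff space $V_Z$ spanned by the functions $K(z_k-\cdot)$, with derivatives at repeated points.

There is exactly one such measure with $n$ atoms, the *Gauss formula*. Indeed, $\omega$ gives a positive integral to each nonzero nonnegative element of $V_Z$. Its moment vector is therefore interior to the moment cone of the line, and hence to that of some compact interval. An interior moment vector of a Tchebycheff system of $2n$ functions has a positive representation with $n$ nodes [6, Chapter II]. Uniqueness follows from the rule of signs.

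Denote the nodes by $G_1(Z,\omega)<\dots<G_n(Z,\omega)$, omitting $\omega$ when $\omega=1$. The next lemma is classical in substance. It contains the separation and monotonicity theorems of Markov, in the setting of [5] and [6].

**Lemma 1.**

i) *A positive measure exact on $Z$ has at least $i$ support points $\le G_i(Z,\omega)$, and at least $n+1-i$ support points $\ge G_i(Z,\omega)$.*

ii) *If $z_k\le\tilde z_k+s$ for all $k$, then $G_i(Z)\le G_i(\tilde Z)+s$.*

iii) *If $\omega$ is strictly increasing, then $G_i(Z,\omega)\ge G_i(Z)$. The inequality is reversed if $\omega$ is strictly decreasing.*

*Proof.* i) Unless the measure is the Gauss formula, their difference has at least $2n$ sign changes. The measure must then charge each of the $n+1$ open intervals determined by the nodes.

ii) By translation we may take $s=0$. It is enough to replace a single point $z$ of $Z$ by $\tilde z>z$. Let $\sigma,\tilde\sigma$ be the two Gauss formulas, and let $P$ be the monic polynomial whose zeros are the other $2n-1$ points. By the rule of signs, the two errors have the signs of $-P(x)(x-z)$ and $-P(x)(x-\tilde z)$. Hence $K*(\tilde\sigma-\sigma)$ has the sign of $P$ on $(z,\tilde z)$.

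This function has the $2n-1$ zeros of $P$ and can have no others. Thus $\tilde\sigma-\sigma$ has $2n-1$ sign changes and its last sign is positive. The nodes therefore interlace, with those of $\tilde\sigma$ on the right.

iii) Suppose that $\omega$ is increasing and $G_i(Z,\omega)<t<G_i(Z)$. There is a nonzero $p\in V_Z$ with $(y-t)p(y)\ge0$ which vanishes at $G_j(Z)$ for $j<i$ and at $G_j(Z,\omega)$ for $j>i$. It is a normalized limit of elements with a simple zero at $t$ and two simple zeros near each of these $n-1$ points. The two formulas give $\int p\ge0\ge\int p\,\omega$. This contradicts $\int p\,(\omega-\omega(t))>0$. The decreasing case follows by reflection. ∎

We return to (1.1), and put $u=f^*-1$. This is the error of $\mu$ for the weight 1. Since $f^*$ increases strictly up to the first support point of $\mu$, that point is 0. By uniqueness $\mu$ is symmetric about $L/2$, so $N\ge2$ and $u'(0)>0$. Whether or not $N$ is finite, define

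$$x_1=0,\qquad x_{i+1}=\inf\big(\operatorname{supp}\mu\cap(x_i,\infty)\big)\quad(i<N),$$

$$(z_1,z_2,z_3,z_4,z_5,\dots)=(x_1,x_2,x_2,x_3,x_3,\dots). \tag{2.2}$$

If $N<\infty$ the list ends with $z_{2N-2}=x_N=L$. The function $u$ vanishes on this list. Indeed, its zeros in $(0,L)$ are at least double, and a point of accumulation of zeros has infinite multiplicity.

**Lemma 2.**

i) *For $i\le n<N$ we have $x_i\le G_i(z_1,\dots,z_{2n})$.*

ii) *Let $N<\infty$, and let $Z^+$ be the list (2.2) with two copies of $L/2$ inserted. Then $G_i(Z^+)\le x_i$ for $i\le\lceil N/2\rceil$.*

*Proof.* Part i) follows from Lemma 1 i).

For ii), let $\mu^+$ be the Gauss formula for $Z^+$, with error $u^+$. We may suppose $\mu^+\ne\mu$. The difference $\mu-\mu^+$ is symmetric, so its number of sign changes is even, and hence at most $2N-2$. It follows that this number is $2N-2$, and that the zeros of $u-u^+$ are exactly (2.2).

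At $L/2$ the function $u^+$ vanishes to higher order than $u-u^+$. Since $u\ge0$ near that point, $u-u^+$ is nonnegative on $[0,L]$ and negative outside. So the first and last signs of $\mu-\mu^+$ are negative, and $\mu$ has an atom strictly between any two consecutive nodes of $\mu^+$. If $x_i<G_i(Z^+)$ for some $i\le\lceil N/2\rceil$, symmetry would give $\mu$ at least $2i+(N+1-2i)>N$ atoms. ∎

**3. A class of formulas whose errors can be found asymptotically.** For a suitable formula with slowly varying spacing $2\pi/q(x)$, the error is nearly a sinusoid. Its maxima are displaced from the nodes by the phase $\Theta=\frac12q'W'(q)^2$. The solution of (1.1) has its nodes at the minima of its error. One therefore expects $\Theta=\pi$, which leads to (1.4). We shall construct formulas with $\Theta$ slightly below and slightly above $\pi$.

Since $X'(n(\Omega))=2\pi/\Omega$, the function $X$ is increasing and concave, with $X(0)=0$. Thus $X(\theta n)\le\theta X(n)$ for $\theta\ge1$, and a bounded change in $n$ produces a bounded change in $X(n)$.

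**Lemma 3.** *There is a constant $C$, and for each $\varepsilon\in(0,1)$ a constant $C_\varepsilon$, with the following property. For every $n\ge1$ there are positive measures with nodes $y_1<\dots<y_R$, exact on points $\tilde z_1<\dots<\tilde z_{2R}$ for a weight $\omega$, of each of the following two kinds.*

i) *The weight is strictly decreasing, $R\ge n$, $y_i>\tilde z_{2i-1}$ for all $i$, and*

$$\tilde z_k-\tilde z_1\le(1+\varepsilon)X(k/2)+C_\varepsilon\qquad(k\le2n).$$

ii) *The weight is strictly increasing, and there is a $p\ge1$ with $n\le R-p\le(1+C\varepsilon)n+C_\varepsilon$ such that, for $1\le i\le n$,*

$$y_{p+i}<\tilde z_{2p+2i-2},\qquad\tilde z_{2p+2n}-\tilde z_{2p+2i-1}\ge(1-\varepsilon)X(n)-X(i)-C_\varepsilon.$$

*Proof. Step 1. Properties of $W$.* Put

$$m(\xi)=\xi W'(\xi)=2\gamma\xi^2+\sum_j\frac{2\xi^2}{\xi^2+\lambda_j^2}.$$

Then $m$ increases and $m/\xi^2$ does not increase. Comparing term by term,

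$$\#\{j:\lambda_j\le\xi\}\le m(\xi),\qquad\gamma+\sum_{\lambda_j>\xi}\lambda_j^{-2}\le m(\xi)/\xi^2, \tag{3.1}$$

$$|W'(\xi+\zeta)|\le6W'(\xi)\qquad(\zeta\in\mathbb C,\ |\zeta|\le\xi/2). \tag{3.2}$$

For some $\delta\in(0,1]$ we also have

$$m/2\le W\le m/\delta,\qquad m(t\xi)\ge c\,t^\delta m(\xi)\quad(t\ge1). \tag{3.3}$$

The bound $W\le m/\delta$ is clear if $\gamma>0$. Otherwise, by (1.3), the counting function of the $\lambda_j$ is at least halved when its argument is divided by a fixed constant. Hence $\sum_{\lambda_j\le\xi}\log(\xi/\lambda_j)\le Cm(\xi)$, which gives the bound. The other inequalities follow from the monotonicity of $m/\xi^2$ and $W/\xi^\delta$.

*Step 2. An infinite formula.* Call a function *Gevrey* if its $j$th derivative is bounded by $C^{j+1}j!^{3/2}$ for every $j$. We use the following standard facts [7], [9]. There are Gevrey partitions of unity. The class is preserved, with control of the constants, by products, by composition, and by inversion of maps whose derivative is bounded away from zero. A Gevrey function of compact support has Fourier transform $O(\exp(-c|\xi|^{2/3}))$.

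In what follows, $\pm$ means minus in case i) and plus in case ii). Given $\tau_1\ge\varepsilon$, take the function equal to $\pi\pm\varepsilon$ on $[0,\tau_1]$, to $-1/\varepsilon$ on $(\tau_1,\tau_2]$, and to zero elsewhere. Choose $\tau_2$ so that its integral is zero. Let $\Theta(\tau)$ be its convolution with a fixed Gevrey probability density supported in $[0,\varepsilon]$. For a large number $q_0$, set

$$q=q_0\exp\Big(2\int_{-\infty}^\tau\Theta\Big)\ge q_0,\qquad\frac{dx}{d\tau}=qW'(q)^2.$$

We regard $\tau,\Theta,q$ as functions of $x$. Then

$$q'=2\Theta/W'(q)^2. \tag{3.4}$$

Define $\phi,\psi,A$ by $\phi'=q$, $\psi'=\pm q^{-4}$ and $A=e^{\psi-W(q)}$. By Poisson's formula,

$$\nu:=\sum_{\phi(y)\in2\pi\mathbb Z}\frac{2\pi e^{\psi(y)}}{\phi'(y)}\,\delta_y-e^\psi dx=e^\psi\sum_{l\ne0}e^{il\phi}. \tag{3.5}$$

The tails of $K$ may swamp the oscillation of $K*\nu$ where $q$ is large. We shall cut them off, at the price of a small change in the weight $e^\psi$. The purpose of $\psi$ is to keep the weight monotone after this change.

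Until Step 6, constants may depend on $\varepsilon$, and $J$ denotes an arbitrarily large fixed exponent. The symbol $o$ refers to $q_0\to\infty$, uniformly in position and in $\tau_1$.

*Step 3. Truncated kernels.* The kernel $K$ is the convolution of a normal density (absent if $\gamma=0$), the densities $\lambda_je^{-\lambda_jx}1_{x>0}$, and their reflections. Fix a smooth nonincreasing $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Multiply the $j$th pair of densities by $\chi(|x|/d_j)$, where $d_j>0$. The resulting kernel $K^\circ$ satisfies $0\le K^\circ\le K$. Its transform is $\hat K\Pi$, where

$$\Pi(\xi)=\prod_j\big[1-E(d_j(\lambda_j+i\xi))\big]\big[1-E(d_j(\lambda_j-i\xi))\big],\qquad E(w)=-\int_1^2\chi'(t)e^{-wt}dt.$$

Note that $E(w)=O((1+|w|)^{-J})$ for $\operatorname{Re}w\ge-1$.

Put $b(\Lambda)=2\sum_{\lambda_j\le\Lambda}d_j$. The convolution of the truncated factors with $\lambda_j\le\Lambda$ is supported in $[-b(\Lambda),b(\Lambda)]$. The convolution of the others is dominated by an even unimodal density, whose integral against $e^{\Lambda x/2}$ is at most $e^{m(\Lambda)}$ by (3.1). Therefore

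$$K^\circ(t)\le4\Lambda e^{m(\Lambda)-\Lambda|t|/8}\qquad(|t|\ge2b(\Lambda)+1/\Lambda). \tag{3.6}$$

Choose $\eta>0$ so that $q$ changes by at most one percent when $\tau$ changes by $2\eta$. Let $\{\vartheta_k\}$ be a partition of unity formed by translates in $\tau$ of a nonnegative Gevrey function, with $\vartheta_k$ supported in $|\tau-k\eta|\le\eta$. Let $q_k$ be the value of $q$ at $\tau=k\eta$, and put $m_k=m(q_k)$. Denote by $K_k,\Pi_k,b_k$ the objects above for

$$d_j=\max(q_k,\lambda_j)^{\beta-1},\qquad\beta=\delta/10.$$

Let $|\operatorname{Im}\xi|\le q_k^{1-\beta}$. If $|\xi|\ge q_k/2$ or $\lambda_j\ge q_k^{1-\beta/2}$, the arguments of $E$ have modulus at least $c\max(q_k,\lambda_j,|\xi|)^{\beta/2}$. By (3.1) and (3.3), only $o(m_k)$ of the $\lambda_j$ are less than $q_k^{1-\beta/2}$. Thus every subproduct of $\Pi_k$ is bounded by $e^{o(m_k)}$ in this strip. For $\Lambda\ge q_k$, the subproduct over $\lambda_j>\Lambda$ is $1+O((\Lambda+|\xi|)^{-J})$. Furthermore

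$$\Pi_k(\xi)=1+O(|\xi|^{-J})\quad(|\xi|\ge q_k/2),\qquad\Pi_k(0)\ge e^{-o(m_k)}. \tag{3.7}$$

For the last inequality, apply $(1-E(w))^{-2}\le2(1+w^{-2})$, $w>0$, to the small $\lambda_j$, and use $W(q_k^{1-\beta})=o(m_k)$.

Write $\Pi_k=1+\hat\rho_k$, so that $\rho_k$ is smooth and $K_k=K+K*\rho_k$. The subproduct over $\lambda_j\le\Lambda$ is the transform of a measure supported in $|t|\le b_k(\Lambda)$. Subtracting it from $\Pi_k$ and shifting the line of integration, we find

$$|\rho_k(t)|+|\rho_k'(t)|\le C\Lambda^{-J}\exp\big(o(m_k)-q_k^{1-\beta}|t|\big)\qquad(\Lambda\ge q_k,\ |t|>b_k(\Lambda)). \tag{3.8}$$

*Step 4. The error.* Let $\kappa=\cos(\varepsilon/2)$, and put

$$F_k=\vartheta_k\Big(\nu+\frac{2\kappa A}{\Pi_k(0)}\,dx\Big),\qquad r_k=F_k+\rho_k*F_k-\vartheta_k\nu.$$

Then $r_k$ is a smooth function, and $K_k*F_k=K*(\vartheta_k\nu+r_k)$. Say that $x$ is *near* $k$ if $|\tau(x)-k\eta|\le2\eta$. This holds for at most five $k$. For such $x$ it is shown in the Appendix that

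$$K_k*F_k=2A\big[\vartheta_k\,(\kappa+\cos(\phi-\Theta))+o(1)\big], \tag{3.9}$$

$$|r_k|+|r_k'|=O(q^{-5}e^\psi). \tag{3.10}$$

Suppose $x$ is not near $k$. Let $y\in\operatorname{supp}\vartheta_k$ and $\Lambda=\max(q_k,q(x))$. By (3.4), and by partial summation using (3.1),

$$|x-y|\ge c\Big(q_kW'(q_k)^2+\int_{q_k}^\Lambda W'^2\Big),\qquad b_k(\Lambda)\le C\Big(q_k^\beta W'(q_k)+\int_{q_k}^\Lambda\xi^{\beta-1}W'\Big). \tag{3.11}$$

Since $\xi^\beta/m(\xi)\to0$, we have $b_k(\Lambda)=o(|x-y|)$. Also $\Lambda|x-y|\ge c\,m(\Lambda)^2$ and $q_k^{1-\beta}|x-y|\ge c\,m_k^{3/2}$. Thus (3.6) and (3.8) give, with $t=x-y$,

$$K_k(t)=o(e^{-W(q(x))})\,e^{-|t|},\qquad|\rho_k(t)|+|\rho_k'(t)|\le Cq(x)^{-5}e^{-|t|}.$$

Moreover $\sum_k\int e^{-|x-y|}d|F_k|(y)\le Ce^{\psi(x)}$. Summing over $k$, and writing $r=\sum r_k$, we obtain on the whole line

$$v:=K*(\nu+r)=2A\big[\kappa+\cos(\phi-\Theta)+o(1)\big],\qquad|r|+|r'|=O(q^{-5}e^\psi). \tag{3.12}$$

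*Step 5. A finite formula.* Let $I$ be the interval where $0\le\tau\le\tau_2+\varepsilon$. We terminate the formula to the right of $I$; the left side is treated in the same way. Outside $I$ we have $q=q_0$, $\Theta=0$ and $\psi'=\pm q_0^{-4}$.

Fix $q_*$ with $0<q_*\le2\pi K(0)/3$. For a uniform lattice with $\phi'=\xi\in[q_*,q_0]$, the convolution of (3.5) with $K$ is $e^\psi V_\xi(\phi)$, where

$$V_\xi(\alpha)=\sum_{l\ne0}\hat K(l\xi-i\psi')e^{il\alpha}=2\sum_{l\ge1}\hat K(l\xi)\cos l\alpha+o(\hat K(\xi)).$$

Here we used $|\hat K(\xi-i\psi')-\hat K(\xi)|\le Cq_0^{-4}(1+|\xi|)\hat K(\xi)$, and the fact that $\hat K(l\xi)/\hat K(\xi)$ decreases to zero with $\xi$ for $l\ge2$. At $\alpha=\pi$ the series alternates, so its sum is at most $\hat K(2\xi)-\hat K(\xi)$. Considering $\xi\le q_0/2$ and $\xi>q_0/2$ separately, we get

$$V_\xi(0)\ge\hat K(q_0),\qquad V_\xi(\pi)\le-(2-o(1))\hat K(q_0). \tag{3.13}$$

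To the right of $I$, (3.12) reads $e^{-\psi}v=V_{q_0}(\phi)+2\hat K(q_0)(\kappa+o(1))$. We now fix $q_0$ so large that all the $o(1)$ terms are small compared with $\varepsilon^2$, and $|r|+|r'|\le\frac1{10}q^{-4}e^\psi$.

Start at the first node lying more than a distance $D$ beyond $I$. Modify $\phi$ so that $\phi'$ decreases linearly from $q_0$ to $q_*$ over a length $D_1$, and then remains constant. Use the masses in (3.5), and delete all nodes beyond a further length $D_1$. Let $\sigma$ be the resulting change in the measure.

Before the deletion, dominated convergence shows that $e^{-\psi}(v+K*\sigma)$ is, to the right of $I$, uniformly close to

$$V_{\phi'}(\phi)+2\hat K(q_0)(\kappa+o(1))$$

when $D_1$ is large. By (3.13) it is positive at the nodes and negative where $\phi\equiv\pi\pmod{2\pi}$. Deletion only lowers the negative values, and it has negligible effect at distances greater than $D_1$. At each remaining node with $\phi'=q_*$, the node's own mass contributes at least 3, whereas the weight subtracts $1+o(1)$. So all these signs persist, with a fixed margin. Fix such a $D_1$.

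It remains to remove the influence of $\sigma$ on $I$. Replace $K*\sigma$ by $K^\circ*\sigma=K*(\sigma+\rho*\sigma)$, where now $d_j=D_2\lambda_j^{\beta-1}$. For $|\operatorname{Im}\xi|\le\lambda_*/2$, the arguments of $E$ have nonnegative real part and modulus at least $cD_2\max(\lambda_j,|\xi|)^\beta$. As in Step 3,

$$|\rho(t)|+|\rho'(t)|\le CD_2^{-1}e^{-\lambda_*|t|/2},$$

with an additional factor $\Lambda^{-J}$ if $|t|>b(\Lambda)$. Taking $D_2$ large makes $\rho*\sigma$, its derivative, and $K*\rho*\sigma$ as small as we please relative to $e^\psi$. This suffices to the right of $I$.

At any other point $x$ take $\Lambda=q(x)$. The distance from $x$ to $\operatorname{supp}\sigma$ is at least $D+c\int_{q_0}^\Lambda W'^2$. As in (3.11), $b(\Lambda)\le C(q_0,D_2)+\frac c4\int_{q_0}^\Lambda W'^2$. For large $D$, therefore, (3.6) makes $|K^\circ*\sigma|/A$ uniformly small at these points. The bound for $\rho$ does the same for $q^4e^{-\psi}(|\rho*\sigma|+|\rho'*\sigma|)$. None of $D_1,D_2,D$ depends on $\tau_1$.

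After both ends are treated, we have finitely many nodes $y_i$, which we number so that $\phi(y_i)=2\pi i$ for $1\le i\le R$. The modified function $v$ is their error for the weight

$$\omega=e^\psi-r-\rho*(\sigma_{\rm left}+\sigma_{\rm right}).$$

This weight is positive, and $\omega'$ has the sign of $\psi'$.

The function $\Psi=\phi-\Theta$ is increasing, with derivative at least $q_*/2$. The error is positive where $\Psi=2\pi i$ and negative where $\Psi=2\pi i-\pi$ or $2\pi i+\pi$. Hence it has zeros satisfying

$$2\pi i-\pi<\Psi(\tilde z_{2i-1})<2\pi i<\Psi(\tilde z_{2i})<2\pi i+\pi.$$

These two zeros lie within a bounded distance of $y_i$. If $y_i\in I$, then (3.12) and $\kappa>\cos\varepsilon$ show that $\Psi(\tilde z_{2i-2})$ and $\Psi(\tilde z_{2i-1})$ differ from $2\pi i-\pi$ by less than $\varepsilon$.

Now $\Psi(y_i)=2\pi i-\Theta(y_i)$. In case i) we have $\Theta\le\pi-\varepsilon$, so $y_i>\tilde z_{2i-1}$ for every $i$. In case ii) we get $y_i<\tilde z_{2i-2}$ whenever $\Theta(y_i)=\pi+\varepsilon$.

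*Step 6. Counting the nodes.* Put $\theta=1\pm\varepsilon/\pi$. Let $y_{p+1}$ be the first node with $\tau\ge\varepsilon$, and choose $\tau_1$ so that $y_{p+n}$ is at $\tau=\tau_1$. The number of earlier nodes, and the length they occupy, are bounded in terms of $\varepsilon$. For $1\le i\le n$ and $\Omega_i=q(y_{p+i})$, integration of (3.4) gives

$$\theta i=n(\Omega_i)+O_\varepsilon(1),\qquad y_{p+i}-y_1=\theta^{-1}X(\theta i)+O_\varepsilon(1).$$

The inequalities involving $X$ follow by concavity.

It remains to count the later nodes in case ii). Write $\Omega=\Omega_n$, so that $q\le e^9\Omega$ everywhere. Since $d\phi/d\tau=m(q)^2$, the intervals $[\tau_1,\tau_1+\varepsilon]$ and $[\tau_2,\tau_2+\varepsilon]$ contain at most $C\varepsilon m(\Omega)^2+2$ nodes. The interval on which $\Theta=-1/\varepsilon$ contains at most $\pi\varepsilon\,n(e^9\Omega)+1$. By Step 1, both $m(\Omega)^2$ and $n(e^9\Omega)$ are at most $Cn(\Omega)$, with $C$ independent of $\varepsilon$. There are $O_\varepsilon(1)$ nodes beyond $I$. ∎

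**4. Properties of the solution.** We slide the formulas of Lemma 3 along the line until their zeros touch those of $u$.

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there is a $C_\varepsilon$, independent of $L$, such that*

$$x_i-x_j\ge(1-\varepsilon)X(i)-X(j)-C_\varepsilon\qquad(1\le j\le i\le N,\ i<\infty). \tag{4.1}$$

*If $N<\infty$, then also*

$$L/2\le(1+\varepsilon)X(N/2)+C_\varepsilon. \tag{4.2}$$

*Proof.* It suffices to obtain both inequalities with $C\varepsilon$ in place of $\varepsilon$.

For (4.1), let $n$ be the largest integer with $(1+C\varepsilon)n+C_\varepsilon+1\le i$, the constants being those of Lemma 3. If $j>n$, the inequality follows from $x_i\ge x_j$ and the concavity of $X$. Otherwise take the formula of Lemma 3 ii). Let $Z$ consist of the first $2(R-p)$ entries of (2.2); all of them are at most $x_i$. Put

$$\tilde Z=(\tilde z_{2p+1},\dots,\tilde z_{2R}),\qquad s=\max_{k\le2(R-p)}(z_k-\tilde z_{2p+k}).$$

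For $l\le n$, Lemmas 2 and 1 give

$$x_l\le G_l(Z)\le G_l(\tilde Z)+s\le G_l(\tilde Z,\omega)+s\le y_{p+l}+s<\tilde z_{2p+2l-2}+s.$$

Since $z_k=x_l$ for $k=2l-2$ and $k=2l-1$, the maximum must be attained at some $k\ge2n$. Consequently

$$x_i-x_j\ge z_k-z_{2j-1}\ge\tilde z_{2p+k}-\tilde z_{2p+2j-1}\ge(1-\varepsilon)X(n)-X(j)-C_\varepsilon.$$

This proves (4.1).

For (4.2), take the formula of Lemma 3 i) with $n=N$. Let $\tilde Z$ consist of its first $2N$ zeros, and put $s=\min_k(z_k^+-\tilde z_k)$. For $l\le h:=\lceil N/2\rceil$,

$$x_l\ge G_l(Z^+)\ge G_l(\tilde Z)+s\ge G_l(\tilde Z,\omega)+s\ge y_l+s>\tilde z_{2l-1}+s.$$

Hence the minimum is attained at some $k\ge2h$, and there $z_k^+=z_k^+-z_1^+\le\tilde z_k-\tilde z_1$. With $i=\lfloor k/2\rfloor$ this gives

$$\max(L/2,x_i)\le z_k^+\le(1+\varepsilon)X(i)+C_\varepsilon.$$

If $i=h$ we are done. If $i>h$, put $j=N+1-i\le h$. By symmetry $x_i=L-x_j\ge L/2+x_h-x_j$. Now (4.1) and concavity yield

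$$L/2\le(1+\varepsilon)X(i)+X(j)-(1-\varepsilon)X(h)+C_\varepsilon\le(1+3\varepsilon)X(N/2)+C_\varepsilon.\qquad∎$$

*Proof of Theorem 1.* i) Here $X$ is unbounded. Taking $j=1$ in (4.1), and using $x_i\le L$, we see that $N=\infty$ is impossible.

ii) Here $X$ is bounded and $\gamma=0$. By (4.2), $N(L)=\infty$ for large $L$.

Take any $L$ with $N(L)=\infty$. Then $u$ has a zero of infinite multiplicity; let $\ell$ be the first one. We have $0<\ell\le L/2$. For $L'\ge2\ell$, let $g$ be symmetric about $L'/2$, equal to $f^*$ on $(-\infty,\ell]$, and equal to 1 on $[\ell,L'/2]$. This function is smooth, and $g\ge1$ on $[0,L']$. Put

$$g_n=\prod_{j\le n}\Big(1-\frac1{\lambda_j^2}\frac{d^2}{dx^2}\Big)g.$$

On $(\ell,L'-\ell)$ we have $g_n=1$. On $(-\infty,\ell]$ we have $g_n=K_{>n}*\mu$, where $K_{>n}$ is the kernel formed from the $\lambda_j$ with $j>n$. These kernels are probability densities whose variances tend to zero.

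Thus the $g_n$ are nonnegative, have the common integral $\int g$, and form a tight family. A weak limit $\mu'$ agrees with $\mu$ on $(-\infty,\ell)$, and with Lebesgue measure on $(\ell,L'-\ell)$. By symmetry it is carried by $\{t\in[0,L']:g(t)=1\}$. Fourier transformation shows that $g=K*\mu'$. Hence $g$ is the solution for $L'$, and

$$\|g\|^2=\int g\,d\mu'=\mu'(\mathbb R)=\int g=L'-2\ell+2\int_{-\infty}^\ell f^*.$$

The first zero of infinite multiplicity of $g-1$ is again $\ell$, so $N(L')=\infty$ by the rule of signs. Two different initial choices of $L$ must give the same solution for large $L'$. Therefore $\ell$ does not depend on the choice, and the theorem holds with $L_0=2\ell$. ∎

*Proof of Theorem 2.* By (4.2), $N\to\infty$ as $L\to\infty$. With $h=\lceil N/2\rceil$, inequality (4.1) gives

$$L/2\ge x_h\ge(1-\varepsilon)X(N/2)-C_\varepsilon.$$

Together with (4.2), this shows that $L\sim2X(N/2)$. For $j\le h$, apply (4.1) to $x_j-x_1$ and to $x_h-x_j$. We obtain

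$$-\varepsilon X(h)-C_\varepsilon\le x_j-X(j)\le L/2-(1-\varepsilon)X(h)+C_\varepsilon,$$

and the second assertion follows. ∎

As an application, suppose that (1.2) and (1.3) hold and that $W'(\xi)\sim B\xi^{a-1}$, with $B>0$ and $0<a\le2$. If $a<\frac12$, Theorem 1 ii) applies. In the other cases, evaluation of (1.4) gives

$$\log N(L)\sim\frac{\pi L}{B^2}\qquad(a=\tfrac12), \tag{4.3}$$

$$N(L)\sim\frac{B^2}{4\pi^2a}\Big(\frac{\pi(2a-1)L}{B^2}\Big)^{2a/(2a-1)}\qquad(\tfrac12<a\le2). \tag{4.4}$$

Each $a<2$ occurs: take $\gamma=0$ and $\lambda_j=j^{1/a}$, for which $B=\pi a/\sin(\pi a/2)$. Multiplying the kernel by a constant does not change $f^*$. So $e^{-x^2/2}$ corresponds to $a=2$, $B=1$, and $\operatorname{sech}x$ corresponds to $\lambda_j=2j-1$, $a=1$, $B=\pi/2$. This gives the examples in Section 1.

**Appendix. Calculations for (3.9) and (3.10).**

Fix $k$ and a point $x$ near $k$. Write $q=q(x)$, $m=m(q)$, $\ell=W'(q)=m/q$ and $\vartheta=\vartheta_k$, and normalize so that $\psi(x)=0$. The interval $|\tau-k\eta|\le3\eta$ has length of order $m\ell\le Cq^3$, so $\psi=o(1)$ on it.

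By (3.2) and Cauchy's estimates, the functions $\vartheta(y)$, $e^{\psi(y)}$ and $q(y)/q_k$ are Gevrey on this interval in the variable $y/(m\ell)$, with uniform constants. By (3.3), fixed powers of $q$ are $e^{o(m)}$, and $q^\beta\le Cm^{1/10}$.

*(a) The harmonics $l=\pm1$.* We have

$$K_k*(\vartheta e^{\psi+i\phi})(x)=e^{i\phi(x)}\int K_k(t)e^{-iqt}g(t/\ell)\,dt, \tag{A.1}$$

where

$$g=Ue^{i\Phi},\qquad U(s)=(\vartheta e^\psi)(x-\ell s),\qquad\Phi(s)=\phi(x-\ell s)-\phi(x)+q\ell s.$$

Here $\Phi(0)=\Phi'(0)=0$ and $\Phi''(0)=2\Theta(x)$. For $|s|\le\sqrt m$,

$$|U^{(j)}|\le C^{j+1}j!^{3/2}m^{-j}\quad(j\ge0),\qquad|\Phi^{(j)}|\le C^jj!^{3/2}m^{2-j}\quad(j\ge2). \tag{A.2}$$

Let $1\le j\le m$ and $|s_0|\le\sqrt j$. Replace $U$ and $\Phi-\Phi(s_0)$ by their Taylor polynomials of degree $j$ at $s_0$. By (A.2), these polynomials are bounded by $C$ and $Cj$ respectively on the circle $|s-s_0|=c\sqrt j$, if $c$ is small. Cauchy's estimate then gives

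$$|g^{(j)}(s_0)|/j!\le C^jj^{-j/2}. \tag{A.3}$$

Put $P=\lfloor m\rfloor$. The Taylor polynomial of $g$ at 0 of degree $P-1$ differs from $g(s)$ by at most $(C|s|/\sqrt P)^P$. For $|s|\le\sqrt P$ this is Taylor's theorem. For larger $|s|$ it follows by bounding $g$ and each term of the polynomial separately.

Since $b_k(q_k)\le Cq^\beta\ell$, (3.6) gives $\int K_k(t)|t/\ell|^Pdt\le(Cq^\beta)^P$. The Taylor remainder therefore contributes at most $(Cm^{-2/5})^P=o(e^{-W(q)})$ to (A.1).

For the polynomial terms, set $H(\zeta)=e^{W(q)}\hat K_k(q+\zeta/\ell)$. By (3.2) and (3.7),

$$H(\zeta)=(1+o(1))\exp\big(-\zeta+O(|\zeta|^2/m)\big)\qquad(|\zeta|\le m^{2/3}).$$

Thus the moments

$$e^{W(q)}\int K_k(t)e^{-iqt}(t/\ell)^jdt=i^jH^{(j)}(0)$$

tend to $(-i)^j$ for each fixed $j$. For $1\le j<P$ they are bounded by $C^jj^{j/3}$, by Cauchy's estimate on $|\zeta|=j^{2/3}$. In view of (A.3), the terms of the resulting sum are dominated by the summable sequence $C^jj^{-j/6}$.

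By (A.2), each fixed Taylor coefficient of $g$ differs by $o(1)$ from that of $\vartheta(x)e^{i\Theta(x)s^2}$. Summation therefore amounts to putting $s=-i$ in this function, and (A.1) equals

$$e^{-W(q)}\big[\vartheta(x)e^{i(\phi(x)-\Theta(x))}+o(1)\big].$$

The term $l=-1$ is its complex conjugate.

*(b) The other harmonics.* Suppose that $|l|\ge2$ and $|\xi|\le3q_k/2$, or that $|l|=1$ and $|\xi|\le q_k/2$. Then $|l\phi'-\xi|\ge|l|q_k/5$ on the support of $\vartheta$. Taking $(l\phi(y)-\xi y)/(lm^2)$ as a new variable gives

$$\Big|\int\vartheta e^{\psi+il\phi-i\xi y}dy\Big|\le Cq^3\exp\big(-c(|l|m^2)^{2/3}\big). \tag{A.4}$$

The measure $\vartheta e^\psi\sum_{|l|\ge2}e^{il\phi}$ has total variation at most $Cq^3$. By Fourier inversion, (A.4) and (3.7), its convolution with $K_k$ is bounded by

$$Ce^{-cm^{4/3}}+Cq^3\int_{3q_k/2}^\infty e^{-W}=o(e^{-W(q)}).$$

In the last step we used $W(\xi)\ge W(q)+m\log(\xi/q)$.

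*(c) The term containing $A$.* Let $Y$ have the even probability density $K_k/\Pi_k(0)$, and let $t=O(1/\ell)$. Estimate the truncated factors with $\lambda_j\le q_k$ by their supports. Estimate the others by the untruncated densities, noting that their normalizing constants have product $1+o(1)$. By (3.1),

$$\mathbb E\cosh(tY)\le(1+o(1))\exp(Ct^2mq^{2\beta-2})=1+o(1).$$

Consequently $\mathbb E(e^{C|Y|/\ell}-1)=o(1)$ for every fixed $C$. On the interval under consideration, both $\vartheta$ and $\log A$ have derivatives $O(1/\ell)$, the latter by (3.4). Hence

$$\frac{K_k*(\vartheta A)(x)}{\Pi_k(0)}=\mathbb E\,(\vartheta A)(x-Y)=A(x)(\vartheta(x)+o(1)).$$

Together with (a) and (b), this proves (3.9).

*(d) The change in the weight.* We have

$$\hat r_k=(\Pi_k-1)\,\widehat{\vartheta\nu}+\frac{2\kappa\,\Pi_k}{\Pi_k(0)}\,\widehat{\vartheta A}.$$

For $|\xi|\le q_k/2$, the first term is $O(e^{-cm^{4/3}})$ by (A.4). For $|\xi|>q_k/2$, it is $O(q^3|\xi|^{-J})$ by (3.7).

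In the second term, $|\Pi_k|/\Pi_k(0)\le e^{o(m)}$. The function $\vartheta A$ and its first three derivatives have integrals of absolute value at most $e^{o(m)-W(q/2)}$, and $W(q/2)\ge m/8$. Thus $\int(1+|\xi|)|\hat r_k|\,d\xi=O(q^{-5})$, which proves (3.10).

**References**

[1] M. C. Abbott and B. B. Machta, A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit, J. Stat. Phys., 176 (2019), pp. 214–227.

[2] R. J. Adler, E. Moldavskaya and G. Samorodnitsky, On the existence of paths between points in high level excursion sets of Gaussian random fields, Ann. Probab., 42 (2014), pp. 1020–1053.

[3] A. Chakrabarty and G. Samorodnitsky, Asymptotic behaviour of high Gaussian minima, Stochastic Process. Appl., 128 (2018), pp. 2297–2324.

[4] A. Dytso, S. Yagli, H. V. Poor and S. Shamai, The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points, IEEE Trans. Inform. Theory, 66 (2020), pp. 2006–2022.

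[5] S. Karlin and L. L. Schumaker, The fundamental theorem of algebra for Tchebycheffian monosplines, J. Analyse Math., 20 (1967), pp. 233–270.

[6] S. Karlin and W. J. Studden, Tchebycheff Systems: With Applications in Analysis and Statistics, Interscience, New York, 1966.

[7] H. Komatsu, The implicit function theorem for ultradifferentiable mappings, Proc. Japan Acad. Ser. A, 55 (1979), pp. 69–72.

[8] H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, J. Optim. Theory Appl., 31 (1980), pp. 85–99.

[9] L. Rodino, Linear Partial Differential Operators in Gevrey Spaces, World Scientific, Singapore, 1993.

[10] I. J. Schoenberg and A. Whitney, On Pólya frequency functions. III. The positivity of translation determinants with an application to the interpolation problem by spline curves, Trans. Amer. Math. Soc., 74 (1953), pp. 246–259.

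[11] Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel, preprint, arXiv:2612.08808, 2026.

[12] G. Wahba, On the minimization of a quadratic functional subject to a continuous family of linear inequality constraints, University of Wisconsin, Department of Statistics Technical Report 282, September 1971.
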